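# The Geometric-Mean Law: Tight Limits for Private Hyperparameter Optimization with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization can find good hyperparameters in exponentially fewer training runs than random search. The DP-HyPO framework of Wang, Gao, Zhang, Su and Shen makes it differentially private, and leaves open how much of this advantage a private method can keep. We prove a limit that holds for every Gaussian process prior and every adaptive tuner. If scores have sensitivity one and prior standard deviation at most $\sigma$, an $\varepsilon$-DP tuner with $n$ runs has expected score at most about $2\sqrt{\varepsilon\sigma^2\cdot\sigma\sqrt{2\log 2n}}$. This is twice the geometric mean of two ceilings: that of private selection with unlimited runs, and that of non-private grid search with $n$ runs.

A majority vote of random searches matches our bounds up to constants for squared-exponential, smooth Matérn and linear kernels on $d$ hyperparameters. For these priors, a constant fraction of the optimum takes $O(d)$ runs without privacy. It takes $\exp(\Omega(d))$ runs at the privacy level that suffices when runs are unlimited. We extend the lower bound to approximate and Rényi DP.

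## 1 Introduction

The hyperparameters of a model are chosen by looking at data, so a guarantee of differential privacy (DP) [1] has to cover that choice. Liu and Talwar [2] and Papernot and Steinke [3] showed that randomly stopped random search costs only a small multiple of the privacy of one run. Its weakness is computation: with $d$ hyperparameters it can need exponentially many runs.

Without privacy, the usual remedy is to model the score as a Gaussian process (GP) and let earlier scores guide later runs. Wang et al. [4] brought this remedy to the private setting. Their framework, DP-HyPO, accepts any adaptive sampling rule whose density stays within fixed multiples of a prior. They instantiate it with a GP and report gains over random search. They close by asking for utility guarantees and for stronger optimizers.

Privacy and a limited number of runs are each well understood separately. With unlimited runs, one can apply the exponential mechanism [5] to all candidates. With no privacy constraint, a GP with a linear trend can be exploited in $O(d)$ runs. This leads to our question: *Can a private tuner use a Gaussian process prior to approach the exponential mechanism in few runs?* We show that under pure DP it cannot, and we determine the trade-off.

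### 1.1 Our Contributions

- **We prove a lower bound for every GP prior and every private tuner.** The output of an $\varepsilon$-DP tuner with $n$ runs carries $O(\varepsilon\sigma\sqrt{\log n})$ nats about the score function, when $\sigma,\varepsilon\sigma\ge1$. This limits its expected score to the geometric mean above (Theorem 1). The tuner may see exact scores, keep its search path secret, and use unlimited computation between runs.

- **We determine the optimal trade-off for standard kernels.** With $d$ hyperparameters, $s=\varepsilon\sigma$ and $n\ge\min\{s,d\}^2$, the best expected score has order
$$\sigma\min\{s,\ \sqrt s\,(\log n)^{1/4},\ \sqrt d\}$$
(Theorem 4). The matching tuner fixes all its runs in advance, so adaptivity is worth only a constant factor for these priors. It improves on every instantiation of DP-HyPO by an unbounded factor.

- **We extend the bound to approximate and Rényi DP.** For the same kernels, matching the exponential mechanism requires a number of runs exponential in $\min\{d,\log(\varepsilon/\delta)\}$ (Theorem 2). An example shows that the general bound has the correct dependence on $\sigma$ and $n$.

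## 2 Preliminaries

### 2.1 Differential Privacy and Bayesian Hyperparameter Optimization

Let $\Lambda$ be a finite set of hyperparameters. Our general bounds do not depend on its size, so any discretization is allowed. A dataset $D$ assigns a score $f_D(\lambda)$ to each $\lambda\in\Lambda$. We choose units in which one record changes each score by at most one, as when the score counts correctly classified validation records. We call a vector $f\in\mathbb R^\Lambda$ a *landscape*.

A *tuner* is a randomized algorithm that adaptively chooses $\lambda_1,\lambda_2,\dots$ and observes $f(\lambda_1),f(\lambda_2),\dots$. After $T\ge1$ runs it outputs some $Y\in\Lambda$, which it need not have visited. We write $P_f$ for the law of $Y$. The tuner has *budget* $n$ if $\mathbb E T\le n$ on every landscape.

**Definition 2.1.** A tuner is $(\varepsilon,\delta)$-DP if
$$P_f(E)\le e^\varepsilon P_g(E)+\delta$$
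for all $E\subseteq\Lambda$ and all $f,g$ with $\|f-g\|_\infty\le1$. It is $\varepsilon$-DP if this holds with $\delta=0$. It is $(\alpha,\varepsilon)$-RDP [6] if the Rényi divergence satisfies $\mathrm D_\alpha(P_f\|P_g)\le\varepsilon$ for all such pairs.

This model contains the black-box methods of [2, 3, 4], with updates based on observed scores. Run such a method on base algorithms that return $f_D(\lambda)$ plus noise calibrated to sensitivity one. Its guarantee holds for every score of sensitivity one, and any $f,g$ as above can be the landscapes of two neighboring datasets. The method and the noise together therefore form a private tuner.

For utility, we draw $f$ from a prior. A *GP of scale $\sigma$* is a centered Gaussian vector with $\operatorname{Var}f(\lambda)\le\sigma^2$ for all $\lambda$. The *value* of a tuner is
$$V=\mathbb E f(Y),$$
its expected gain over a blind guess. Privacy is required on all landscapes, including those that the prior considers unlikely.

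We write $s=\varepsilon\sigma$. For a counting score, $\sigma$ is proportional to the size of the validation set, so a lower bound on $s$ is a lower bound on the data needed. Logarithms are natural.

### 2.2 Related Work

The privacy analysis of random stopping is known to be essentially tight [2, 3, 7]. The closest lower bound on the number of runs is due to Talwar [8]. He shows that with constant privacy overhead, the failure probability of a black-box tuner decays only polynomially in its computational overhead. His candidates are unstructured, and at constant failure probability his bound has the order of the non-private cost. Query lower bounds are also known for private testing [9] and for evaluating untrusted functions [10]. Our bounds apply at constant failure probability to priors that are easy without privacy.

Private Bayesian optimization was introduced by Kusner et al. [11], and Zhou and Tan [12] prove regret lower bounds in the local model. Sopa et al. [13] give a scalable method under Gaussian DP that clips per-record gradient estimates. Per-record access is outside our model. They also observe informally that DP-HyPO should behave like random search in high dimension, which Proposition 3.2 confirms.

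Several of our ingredients have precedents. Combining a change that the algorithm fails to notice with group privacy is the method of [8]. Singer and Vondrák [14] use concentration to hide perturbations from optimizers with erroneous oracles. Strong data processing inequalities have given privacy lower bounds in other models [15, 16]. A coordinatewise vote among tournament winners appears in evolutionary optimization [17].

The step that we believe is new compares a GP with the sum of itself and an independent copy. With few runs, a private tuner must treat these two landscapes as close.

## 3 A General Lower Bound for Private Hyperparameter Optimization

### 3.1 The Geometric-Mean Bound

We start with the two constraints separately. Non-private grid search on $n$ points has value at most
$$G_n:=\sigma\sqrt{2\log 2n}.$$
Privacy alone gives the following ceiling.

**Proposition 3.1.** On any GP of scale $\sigma$, an $\varepsilon$-DP tuner with any number of runs has $V\le\varepsilon\sigma^2+\frac12$.

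A non-private tuner can far exceed $G_n$. Our main result shows that $G_n$ nevertheless constrains every private one.

**Theorem 1.** Let $f$ be any GP of scale $\sigma$. Every $\varepsilon$-DP tuner with budget $n$ satisfies
$$I(Y;f)\le2\varepsilon(G_n+1)+2\qquad\text{and}\qquad V\le2\sigma\sqrt{\varepsilon(G_n+1)+1}.$$
The same bounds hold for finite sums $f=\sum_iw_i\phi_i$, where the $w_i\in[-1,1]$ are independent and centered and $\sum_i\phi_i(\lambda)^2\le\sigma^2$ for all $\lambda$.

When $G_n$ and $\varepsilon G_n$ are large, the value bound is $(2+o(1))\sqrt{\varepsilon\sigma^2\cdot G_n}$. A tuner that attains a constant fraction of $\varepsilon\sigma^2$ must therefore have $\log n=\Omega(s^2)$.

To see the idea, let $h$ be an independent copy of $f$. Although $\|h\|_\infty$ may be huge, a tuner running on $f$ visits only points where $|h|$ is at most about $G_n$. We can add the part of $h$ above that level without changing the run, and pay for the rest with group privacy. The output on $f$ can then be predicted from $f+h$ at a loss of about $\varepsilon G_n$ nats. On the other hand, adding $h$ destroys at least half of the information that $f$ has about the output. All proofs are in Appendix A.

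For a concrete case, take $d$ independent switches: $f(x)=\langle w,x\rangle$, where $x\in\{\pm1\}^d$ and $w$ is uniform on $\{\pm1\}^d$. Without privacy, $d+1$ runs reveal $w$. The exponential mechanism sets each switch correctly with probability $e^\varepsilon/(1+e^\varepsilon)$. By Theorem 1 with $\sigma=\sqrt d$, at any fixed $\varepsilon$ a private tuner needs $\exp(\Omega(d))$ runs to set even 51% of the switches correctly on average.

#### 3.1.1 DP-HyPO as a Special Case

DP-HyPO samples each run from a distribution between $c\pi^{(0)}$ and $C\pi^{(0)}$, where $c\le1\le C$, and returns the best run. With $\varepsilon_0$-DP base algorithms and a stopping parameter $\theta>-1$, its certified privacy is $\varepsilon=(2+\theta)(\varepsilon_0+\log(C/c))$ [4, Theorem 2].

**Proposition 3.2.** On any GP of scale $\sigma$, DP-HyPO with budget $n$ and any update rule has
$$V\le\sigma\sqrt{2\log(Cn)}\le\sigma\sqrt{2(\varepsilon+\log n)}.$$

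At fixed $\varepsilon$, Theorem 1 exceeds this bound by a factor of order $(s/\sqrt{\log n})^{1/2}$. Section 4 shows that this entire factor can be gained.

### 3.2 Approximate and Rényi Privacy

When $\delta>0$, a tuner may ignore privacy with probability $\delta$. We therefore bound the tail of its score.

**Theorem 2.** Let $f$ be any GP of scale $\sigma$, and consider an $(\varepsilon,\delta)$-DP tuner with $\varepsilon>0$ and budget $n$. Let $\beta\in(0,1)$ and $\ell=\log(n/\beta)$. For every integer $j\ge1$,
$$\mathbb P\left[f(Y)\ge\sigma\sqrt{\Big(1+\frac{4\sigma^2\ell}{j^2}\Big)\Big(2\varepsilon j+4\log\frac1\beta\Big)}\right]\le2\beta+\frac{\delta e^{\varepsilon j}}{\varepsilon}.$$

**Corollary 3.3.** Fix $\beta\in(0,1/3)$. Suppose that $\sigma,s\ge1$, $n\ge2$, and $L:=\log(\beta\varepsilon/\delta)\ge\max\{1,\varepsilon\}$. With probability at least $1-3\beta$,
$$f(Y)\le B_\beta\,\sigma\left(\sqrt s\,(\log n)^{1/4}+s\sqrt{\frac{\log n}{L}}\right),$$
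where $B_\beta$ depends only on $\beta$. The same conclusion holds with $L=\alpha\varepsilon$ for $(\alpha,\varepsilon)$-RDP tuners with $\alpha\ge\max\{3,1/(\beta\varepsilon)\}$.

For large $n$ the second term exceeds the pure-DP ceiling $\varepsilon\sigma^2$. The next example shows that this growth really occurs.

**Proposition 3.4.** Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, $\sigma\ge1$ and $n\ge25\lceil\sigma^2\rceil^2$. There are a GP of scale $\sigma$ and an $(\varepsilon,\delta)$-DP tuner with budget $n$ such that
$$V=\Omega\left(\frac{\varepsilon^2\sigma^2\sqrt{\log n}}{\log^{3/2}(1/\delta)}\right).$$
For fixed $\varepsilon,\delta$ and large $\sigma$, the score has this order with probability at least $1/2$.

## 4 Application: The Optimal Trade-off for Standard Kernels

Let $\Lambda=\{\pm1\}^d$, and let $f$ have covariance
$$\mathbb E f(x)f(y)=\sigma^2\xi(\langle x,y\rangle/d),\qquad \xi(t)=\sum_{p\ge0}a_pt^p,\tag{4.1}$$
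where $a_p\ge0$, $a_1>0$, $\xi(1)=1$ and $\xi'(1)<\infty$.

The linear kernel has $\xi(t)=t$. The squared-exponential kernel $\exp(-\|x-y\|^2/2d)$ has $\xi(t)=e^{t-1}$. Matérn kernels with smoothness $\nu>1$ and lengthscale proportional to $\sqrt d$ also qualify, being mixtures $\int e^{r(t-1)}\,dG(r)$ with $\int r\,dG<\infty$.

### 4.1 Algorithm Description

The algorithm runs several independent private random searches and combines their winners.

> **Algorithm 1: $\mathrm{Vote}(R,m,\varepsilon_0,\eta)$**, for odd $R$ and integer $m\ge2$.
>
> 1. For $r=1,\dots,R$:
>    - Draw $T_r$ from the geometric distribution on $\{1,2,\dots\}$ with mean $m$.
>    - Run the base algorithm at $T_r$ independent uniform points. At $x$ it returns $f(x)+\mathrm{Lap}(1/\varepsilon_0)$.
>    - Let $X^r$ be the point with the highest returned score.
> 2. Let $Z$ be the coordinatewise majority of $X^1,\dots,X^R$.
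> 3. Flip each coordinate of $Z$ independently with probability $(1-\eta)/2$, and output the result $Y$.

The best of a geometric number of runs of an $\varepsilon_0$-DP algorithm is $3\varepsilon_0$-DP [2, Theorem 3.2]. Hence Vote is $3R\varepsilon_0$-DP, and it has budget $Rm$. This privacy guarantee holds for arbitrary $\varepsilon_0$-DP base algorithms, as in [4]. If a trained model is wanted, one further run at $Y$ costs another $\varepsilon_0$.

The vote amplifies the linear trend shared by the winners. The flips damp the interactions between hyperparameters, which could otherwise cancel that gain.

### 4.2 Utility Guarantees

**Theorem 3.** For the prior (4.1), there are constants $b_0,\eta\in(0,1)$ and $B_0\ge1$, depending only on $\xi$, with the following property. If $R\log m\le b_0d$ and $\varepsilon_0\sigma\ge B_0\sqrt{\log m}$, then Vote has
$$V\ge b_0\,\sigma\sqrt{R\log m}.$$
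Moreover, $f(Y)\ge V/2$ with probability at least $b_0$.

Together with Section 3, this determines the optimal value.

**Theorem 4.** Consider the prior (4.1) with $\sigma\ge1$. Suppose that $s$ and $d$ exceed a constant depending on $\xi$, and that $n\ge\min\{s,d\}^2$. The optimal value among $\varepsilon$-DP tuners with budget $n$ satisfies
$$V^*\asymp\sigma\min\left\{s,\ \sqrt s\,(\log n)^{1/4},\ \sqrt d\right\},$$
with constants depending only on $\xi$.

The expected maximum of $f$ has order $\sigma\sqrt d$. The table shows what it takes to reach a small constant fraction of it.

| Number of runs | Order of $s=\varepsilon\sigma$ that is necessary and sufficient |
|---|---|
| unlimited | $\sqrt d$ |
| $d^2\le n\le e^d$ | $d/\sqrt{\log n}$ |

Thus every tuner with polynomially many runs needs a factor $\Omega(\sqrt{d/\log d})$ more data than private selection itself requires. Without privacy, Vote with $m=2$ reaches the same order of value in $O(d)$ runs.

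Under approximate or Rényi DP, Corollary 3.3 shows that reaching this order with constant probability requires
$$s=\Omega\left(\sqrt{d\min\{d,L\}/\log n}\right).$$
At $s=O(\sqrt d)$, this means $n=\exp(\Omega(\min\{d,L\}))$.

Conversely, an $\varepsilon'$-DP algorithm is $(\alpha,\alpha\varepsilon'^2/2)$-RDP [18], so Vote is $(\alpha,9R\alpha\varepsilon_0^2/2)$-RDP. Taking $m=2$, $R\asymp d$ and $\varepsilon_0=B_0/\sigma$ shows that $s\asymp\sqrt{dL}$ suffices, with $L=\alpha\varepsilon$. The standard conversion [6] gives the same for $(\varepsilon,\delta)$-DP with $\log(1/\delta)$ in place of $L$, when $\varepsilon\le\log(1/\delta)$. These bounds leave a gap of order $\sqrt{\log n}$.

## 5 Conclusion

Under pure DP, a GP prior lets a tuner gain at most about the geometric mean of the ceilings for grid search and unrestricted private selection. For standard kernels, voting among random searches attains the optimal order. This determines, up to constants, how far the utility of DP-HyPO can be improved on these priors under pure DP.

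Two questions remain. The first is to close the $\sqrt{\log n}$ gap for the kernels (4.1) under approximate DP. Proposition 3.4 shows that this factor cannot be removed from a bound that covers all priors. The second is whether a similar limit holds for tuners that can inspect the scores of individual records.

## A Proofs of the Technical Results

### A.1 Proof of the Lower Bounds

We use two classical facts about standard Gaussian measure, due to Gross and Nelson; see [19, Chapter 5]. For $\rho\in[0,1]$, let $U_\rho u(z)=\mathbb E\,u(\rho z+\sqrt{1-\rho^2}\,N)$ with $N$ standard Gaussian. Let $\operatorname{Ent}u=\mathbb E[u\log u]-\mathbb Eu\log\mathbb Eu$. For bounded measurable $u\ge0$,
$$\operatorname{Ent}(U_\rho u)\le\rho^2\operatorname{Ent}u,\qquad\|U_\rho u\|_2\le\|u\|_{1+\rho^2}.\tag{A.1}$$

To apply them, write a GP and an independent copy as $f=AN$ and $h=AN'$, with $A$ injective and $N,N'$ independent standard Gaussian vectors. For $t>0$,
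$$f+th=\rho^{-1}AN'',\qquad N''=\rho N+\sqrt{1-\rho^2}\,N',\qquad\rho^2=\frac1{1+t^2}.\tag{A.2}$$

The first lemma is standard; its first part is due to Russo and Zou [20].

**Lemma A.1.** Suppose that each $u(\lambda)$ is a centered $\sigma$-subgaussian function of $f$. Then $|\mathbb Eu(Y)|\le\sigma\sqrt{2I(Y;f)}$. Also, if $P_f\le K\nu$ for all $f$ and a fixed distribution $\nu$, then $I(Y;f)\le\log K$.

*Proof.* Apply the Donsker–Varadhan inequality to the joint law of $(f,Y)$ and the product of its marginals. It gives $\tau\,\mathbb Eu(Y)\le I(Y;f)+\tau^2\sigma^2/2$ for all real $\tau$. Optimizing $\tau$ proves the first claim. The second follows from $I(Y;f)\le\mathbb E\,\mathrm{KL}(P_f\|\nu)$. ∎

The next lemma is a form of group privacy that pays only for visited points. For a landscape $h$, let $M_h=\max_{t\le T}|h(\lambda_t)|$, where $\lambda_1,\dots,\lambda_T$ are the points visited in the run on $f$.

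**Lemma A.2.** Fix landscapes $f,h$ and an $(\varepsilon,\delta)$-DP tuner. For every integer $j\ge0$ and every $E\subseteq\Lambda$,
$$\mathbb P_f(Y\in E,\ M_h\le j)\le e^{\varepsilon j}P_{f+h}(E)+\delta_j,\qquad\delta_j=\delta\sum_{i=0}^{j-1}e^{\varepsilon i}.\tag{A.3}$$
If $\delta=0$, then
$$\mathrm{KL}(P_f\|P_{f+h})\le\varepsilon\,\mathbb E_f\lceil M_h\rceil+1.\tag{A.4}$$

*Proof.* Let $f^{(i)}=f+h-\operatorname{clip}_{[-i,i]}(h)$. Then $f^{(0)}=f+h$, and consecutive landscapes differ by at most one in each coordinate. Applying privacy $j$ times gives
$$P_{f^{(j)}}(E)\le e^{\varepsilon j}P_{f+h}(E)+\delta_j.$$
The landscape $f^{(j)}$ equals $f$ wherever $|h|\le j$. Run the tuner on both with the same coins. On the event $M_h\le j$, the two runs coincide. Hence the left side of (A.3) is at most $P_{f^{(j)}}(E)$.

Now let $\delta=0$ and $J=\lceil M_h\rceil$. For $P_f(y)>0$, put $F_y(j)=\mathbb P_f(J\le j\mid Y=y)$. By (A.3), for every $j$,
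$$\log\frac{P_f(y)}{P_{f+h}(y)}\le\varepsilon j+\log\frac1{F_y(j)}.$$
Substitute $(y,j)=(Y,J)$ and take expectations. Since $F_Y$ is the conditional distribution function of $J$, we have $\mathbb P_f(F_Y(J)\le u)\le u$ for all $u\in[0,1]$. Thus $\mathbb E_f\log(1/F_Y(J))\le1$. ∎

**Proof of Theorem 1.** Run the tuner on $f$. Let $h$ be a copy of $f$ that is independent of $f$ and the run, and put $g=f+h$.

Given the run, $M_h$ is the largest absolute value of $T$ centered $\sigma$-subgaussian variables. Its conditional mean is at most $\sigma\sqrt{2\log2T}$, so $\mathbb EM_h\le G_n$ by Jensen's inequality.

We have $H(Y\mid f)=\mathbb E\log(1/P_f(Y))$. Since $P_g$ is a distribution determined by $g$, Gibbs' inequality gives $H(Y\mid g)\le\mathbb E\log(1/P_g(Y))$. Subtracting and using (A.4),
$$I(Y;f)-I(Y;g)\le\mathbb E\,\mathrm{KL}(P_f\|P_{f+h})\le\varepsilon(G_n+1)+1.\tag{A.5}$$

Use (A.2) with $t=1$, and let $p_y(z)=P_{Az}(y)$. Then $\mathbb P(Y=y\mid N'')=U_\rho p_y(N'')$ with $\rho^2=1/2$. By (A.1),
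$$I(Y;g)=\sum_y\operatorname{Ent}(U_\rho p_y)\le\frac12\sum_y\operatorname{Ent}p_y=\frac12I(Y;f).\tag{A.6}$$
Inequalities (A.5) and (A.6) give the information bound. Lemma A.1 gives the value bound.

For $f=\sum_iw_i\phi_i$, take $h=\sum_i\zeta_iw_i\phi_i$ with fresh independent uniform signs $\zeta_i$. Given $w$ and the run, each $h(\lambda)$ is centered and $\sigma$-subgaussian, so (A.5) still holds. Now $g$ is determined by $S=\{i:\zeta_i=1\}$ and $w_S$, and $S$ is independent of $(w,Y)$. By the chain rule,
$$I(Y;g)\le\mathbb E_S\sum_{i\in S}I(Y;w_i\mid w_{S\cap[i-1]})\le\frac12\sum_iI(Y;w_i\mid w_{[i-1]})=\frac12I(Y;f).$$
The second inequality uses independence of the $w_i$: conditioning on more of them can only increase each term. Finally, Lemma A.1 applies because $f(\lambda)$ is $\sigma$-subgaussian by Hoeffding's lemma. ∎

For Theorem 2, hypercontractivity replaces the entropy inequality.

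**Lemma A.3.** Let $f,h$ be independent copies of a GP of scale $\sigma$. For any tuner and all $t,v>0$,
$$\mathbb E\sum_{y:f(y)\ge v}\sqrt{P_f(y)P_{f+th}(y)}\le\exp\left(-\frac{v^2t^2}{4\sigma^2(2+t^2)}\right).$$

*Proof.* In the notation of (A.2), let
$$u_y(z)=\sqrt{P_{Az}(y)}\,\mathbf 1\{(Az)(y)\ge v\},\qquad u_y'(z)=\sqrt{P_{Az/\rho}(y)}.$$
By (A.1), the term indexed by $y$ has expectation
$$\langle U_\rho u_y,u_y'\rangle\le\|u_y\|_{1+\rho^2}\|u_y'\|_2.$$
Hölder's inequality gives
$$\|u_y\|_{1+\rho^2}\le\sqrt{\mathbb EP_f(y)}\ \mathbb P(f(y)\ge v)^{\frac1{1+\rho^2}-\frac12}.$$
The exponent equals $t^2/(2(2+t^2))$, and the probability is at most $e^{-v^2/2\sigma^2}$. Sum over $y$. By Cauchy–Schwarz, $\sum_y\sqrt{\mathbb EP_f(y)\,\mathbb EP_{f+th}(y)}\le1$. ∎

**Proof of Theorem 2.** Let $v$ be the threshold in the statement, and put $t^2=j^2/(2\sigma^2\ell)$. Let $h$ be an independent copy of $f$. A union bound conditional on the run gives
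$$\mathbb P(M_{th}>j)\le ne^{-j^2/(2t^2\sigma^2)}=\beta.$$

Fix $f,h$, and put $Q(y)=\mathbb P_f(Y=y,\ M_{th}\le j)$ and $G=\{y:f(y)\ge v\}$. Apply (A.3), with perturbation $th$, to the set of $y\in G$ where $Q(y)>e^{\varepsilon j}P_{f+th}(y)$. Since $Q\le P_f$, this gives
$$Q(G)\le\delta_j+\sum_{y\in G}\min\{Q(y),e^{\varepsilon j}P_{f+th}(y)\}\le\delta_j+e^{\varepsilon j/2}\sum_{y\in G}\sqrt{P_f(y)P_{f+th}(y)}.$$
Average over $f,h$ and use Lemma A.3:
$$\mathbb P(f(Y)\ge v)\le\beta+\delta_j+\exp\left(\frac{\varepsilon j}2-\frac{v^2t^2}{4\sigma^2(2+t^2)}\right).$$
As $(2+t^2)/t^2=1+4\sigma^2\ell/j^2$, the last term equals $\beta$. Also $\delta_j\le\delta e^{\varepsilon j}/\varepsilon$. ∎

**Proof of Corollary 3.3.** Let $x=\min\{L/\varepsilon,2\sigma\sqrt\ell\}\ge1$ and $j=\lfloor x\rfloor\ge x/2$. Then $\delta e^{\varepsilon j}/\varepsilon\le\beta$ and $\varepsilon j\ge1/2$. The expression under the square root in Theorem 2 is at most
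$$\frac{8\sigma^2\ell}{j^2}\Big(2+8\log\frac1\beta\Big)\varepsilon j=O_\beta\Big(s\sqrt\ell+\frac{s^2\ell}L\Big),$$
and $\ell=O_\beta(\log n)$.

For an $(\alpha,\varepsilon)$-RDP tuner and neighboring $f,g$, the inequality $(z-1)_+\le z^\alpha/\alpha$ for $z\ge0$ gives
$$P_f(E)-e^{2\varepsilon}P_g(E)\le\frac{e^{-2(\alpha-1)\varepsilon}}\alpha\sum_yP_f(y)^\alpha P_g(y)^{1-\alpha}\le\frac{e^{-(\alpha-1)\varepsilon}}\alpha.$$
So the tuner is $(2\varepsilon,e^{-(\alpha-1)\varepsilon}/\alpha)$-DP. The corresponding value of $L$ is at least $(\alpha-1)\varepsilon\ge\max\{1,2\varepsilon,2\alpha\varepsilon/3\}$, and the first part applies. ∎

**Proof of Proposition 3.1.** Let $k_y=\operatorname{Cov}(f(\cdot),f(y))$ and $\tau=\sigma^{-2}$, so that $\|\tau k_y\|_\infty\le1$. Tilting the law of $f$ by $e^{\tau f(y)}$ shifts its mean by $\tau k_y$. Hence
$$\mathbb Ee^{\tau f(Y)}=\sum_ye^{\tau^2k_y(y)/2}\,\mathbb EP_{f+\tau k_y}(y)\le e^{\tau/2+\varepsilon}\sum_y\mathbb EP_f(y)=e^{\tau/2+\varepsilon}.$$
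Jensen's inequality finishes the proof. ∎

**Proof of Proposition 3.2.** DP-HyPO outputs a visited point, and the expected number of visits to $y$ is at most $Cn\pi^{(0)}(y)$. Thus $P_f\le Cn\pi^{(0)}$, and Lemma A.1 applies. The certified privacy parameter satisfies $\varepsilon\ge\log C$. ∎

### A.2 Proof of the Matching Upper Bound

Throughout this subsection, $b_1,b_2,b_3$ are positive constants depending only on $\xi$. We take $b_0$ small enough and $B_0$ large enough in terms of them.

The kernel (4.1) is invariant under sign changes, so the Fourier–Walsh coefficients of $f$ are independent Gaussians. Write $f=\sum_pf_p$, where $f_p$ is the part of degree $p$. By permutation symmetry,
$$f_1(x)=\langle w,x\rangle,\qquad w\sim N(0,a\sigma^2I_d/d).$$
Each power in (4.1) is itself a covariance, so $a_1\le a\le1$. Also $|\xi'|\le\xi'(1)$ on $[-1,1]$. For $x,y$ at Hamming distance $u$, it follows that
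$$\frac{4a\sigma^2u}d=\mathbb E(f_1(x)-f_1(y))^2\le\mathbb E(f(x)-f(y))^2\le\frac{4\xi'(1)\sigma^2u}d.\tag{A.7}$$

**Lemma A.4.** Under the assumptions of Theorem 3, the winner $X$ of one round satisfies $\mathbb Ef_1(X)\ge b_2\sigma\sqrt{\log m}$.

*Proof.* Let $x_1,\dots,x_T$ be the points of the round, and let $N_1,\dots,N_T$ be their noises. The index with the best true score is independent of the noises given $T$, so its noise has mean zero. Comparing the winner with that index gives
$$\mathbb Ef(X)\ge\mathbb E\max_tf(x_t)-\mathbb E\max_tN_t.$$
Since $\mathbb Ee^{\varepsilon_0N_t/2}=4/3$, the last term is at most $(2/\varepsilon_0)\log(4m/3)\le4\log m/\varepsilon_0$.

We have $T\ge m$ with probability at least $1/e$. Given this, Hoeffding's inequality shows that the first $m$ points have pairwise Hamming distance at least $d/4$ with probability at least $1-\frac12m^2e^{-d/8}$. This is at least $1/2$ if $b_0\le1/16$.

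Sudakov's inequality [21, Section 7.4] states that $m$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $r$ have expected maximum $\Omega(r\sqrt{\log m})$. By (A.7), it applies on the event above with $r=\sigma\sqrt{a_1}$. Off that event, the conditional expected maximum is nonnegative. For $B_0$ large enough, we conclude that
$$\mathbb Ef(X)\ge b_1\sigma\sqrt{\log m}.\tag{A.8}$$

It remains to show that a constant share of this gain is linear. Condition on $T$ and the points. Let $\varphi,\Phi$ be the density and distribution function of the noise. If the true scores are $u\in\mathbb R^T$, index $t$ wins with probability
$$p_t(u)=\int\varphi(z-u_t)\prod_{i\ne t}\Phi(z-u_i)\,dz.$$
For $i\ne t$ we have $\partial_ip_t=-A_{ti}$, where
$$A_{ti}(u)=\int\varphi(z-u_t)\varphi(z-u_i)\prod_{l\ne t,i}\Phi(z-u_l)\,dz.$$
These functions are nonnegative, bounded, continuous, and symmetric in $t,i$. Since $\sum_tp_t=1$, we also have $\partial_tp_t=\sum_{i\ne t}A_{ti}$.

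For $g\in\{f,f_1\}$, we have $\operatorname{Cov}(g(x),f(y))=\operatorname{Cov}(g(x),g(y))$. Gaussian integration by parts, with $u_t=f(x_t)$, therefore gives
$$\mathbb Eg(X)=\sum_t\mathbb E[g(x_t)p_t(u)]=\sum_{t<i}\mathbb E[A_{ti}(u)]\ \mathbb E(g(x_t)-g(x_i))^2.$$
By (A.7), $\mathbb Ef_1(X)\ge(a_1/\xi'(1))\,\mathbb Ef(X)$. Remove the conditioning and use (A.8). ∎

**Lemma A.5.** Under the same assumptions, $\mathbb Ef_1(Z)\ge b_3\sigma\sqrt{R\log m}$, where we may take $b_3\le1$.

*Proof.* Given $f$, the winners are independent and identically distributed. Each point is drawn $m2^{-d}$ times per round in expectation, so
$$\mathbb P(X=x\mid f)\le m2^{-d}.\tag{A.9}$$
Let $\mu=\mathbb E[X\mid f]$. Jensen's inequality and (A.9) give
$$e^{\|\mu\|_2^2}\le\mathbb E[e^{\langle\mu,X\rangle}\mid f]\le me^{\|\mu\|_2^2/2},$$
so $\|\mu\|_2^2\le2\log m$.

Let $\psi(u)$ be the mean of the majority of $R$ independent signs of mean $u$. Then $\mathbb E[Z_i\mid f]=\psi(\mu_i)$ and $\psi(0)=0$. Differentiating the binomial tail gives
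$$\psi'(u)=\kappa(1-u^2)^{(R-1)/2},\qquad\kappa=\frac R{2^{R-1}}\binom{R-1}{(R-1)/2}\ge\sqrt{R/2}.$$
Now $0\le1-(1-u^2)^{(R-1)/2}\le\min\{1,Ru^2\}\le(Ru^2)^{1/4}$. Hence $|\psi(u)-\kappa u|\le\kappa R^{1/4}|u|^{3/2}$. Using Hölder's inequality and $\mathbb E\|w\|_4\le\sigma(3/d)^{1/4}$, we obtain
$$|\mathbb Ef_1(Z)-\kappa\,\mathbb Ef_1(X)|\le\kappa R^{1/4}\,\mathbb E\big[\|w\|_4\|\mu\|_2^{3/2}\big]\le\kappa\sigma\sqrt{2\log m}\left(\frac{6R\log m}d\right)^{1/4}.$$
For $b_0$ small enough, this is at most $\frac12\kappa b_2\sigma\sqrt{\log m}$. Lemma A.4 completes the proof. ∎

**Proof of Theorem 3.** The flips multiply the part of degree $p$ by $\eta^p$ in expectation. Thus
$$\mathbb E[f(Y)\mid f,Z]=f_0+\eta f_1(Z)+\eta^2g(Z),\qquad g=\sum_{p\ge2}\eta^{p-2}f_p.$$
Here $f_0$ is constant on $\Lambda$ with mean zero, and $g$ is a GP of scale $\sigma$ determined by $f$.

By (A.9), the conditional law of $(X^1,\dots,X^R)$ is at most $m^R$ times the uniform law. The same holds for $Z$ and $Y$. Lemma A.1 therefore gives $|\mathbb Eg(Z)|\le\sigma\sqrt{2R\log m}$. With $\eta=b_3/3$, Lemma A.5 yields
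$$V\ge\eta(b_3-\sqrt2\,\eta)\,\sigma\sqrt{R\log m}\ge\frac{b_3^2}6\,\sigma\sqrt{R\log m}.$$

The same domination gives $\mathbb Ee^{f(Y)^2/4\sigma^2}\le\sqrt2\,m^R$, so $\mathbb Ef(Y)^2\le6\sigma^2R\log m$. By Cauchy–Schwarz,
$$\mathbb P(f(Y)\ge V/2)\ge\frac{V^2}{4\,\mathbb Ef(Y)^2}\ge\frac{b_3^4}{864}.$$
Decrease $b_0$ if necessary. ∎

**Proof of Theorem 4.** The three upper bounds on $V^*$ follow from Proposition 3.1, Theorem 1, and Lemma A.1 with $I(Y;f)\le d\log2$. The additive terms are absorbed because $\sigma,s\ge1$ and $\varepsilon\le s$.

For the matching tuner, put
$$u=\min\Big\{\tfrac12\log n,\ \Big(\frac s{3B_0}\Big)^2,\ b_0d\Big\},\qquad m=\lfloor e^u\rfloor,\qquad R_*=\min\Big\{\frac s{3B_0\sqrt u},\ \frac{b_0d}u\Big\}.$$
For $s,d$ large enough we have $u\ge\log4$, so $u/2\le\log m\le u$. Also $R_*\ge1$. Let $R\ge R_*/3$ be the largest odd integer at most $R_*$, and set $\varepsilon_0=\varepsilon/(3R)$.

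Then Vote is $\varepsilon$-DP, its budget is $Rm\le\min\{s,d\}\sqrt n\le n$, and both hypotheses of Theorem 3 hold. Finally,
$$R\log m\ge R_*u/6=\Omega\big(\min\{s\sqrt{\log n},\ s^2,\ s\sqrt d,\ d\}\big),$$
and $s\sqrt d\ge\min\{s^2,d\}$. ∎

### A.3 The Example for Approximate Privacy

**Proof of Proposition 3.4.** Let $q=\lceil\sigma^2\rceil$ and $k=\lfloor\log_5(n/q)\rfloor\ge\frac12\log_5n$. Split the coordinates of $\mathbb R^d$, where $d=qk$, into $q$ blocks of size $k$. The unit sphere of each block has a $\frac12$-net of at most $5^k$ points [21, Section 4.2]. Let $S$ be the union of these nets. Then $|S|\le n$, and considering the block of largest norm shows that
$$\|u\|_2\le2\sqrt q\,\max_{x\in S}|\langle u,x\rangle|\qquad\text{for all }u\in\mathbb R^d.\tag{A.10}$$
Take $\Lambda=S\cup\{\pm d^{-1/2}\}^d$ and $f(x)=\langle w,x\rangle$, with $w\sim N(0,\sigma^2I_d)$.

The tuner uses propose-test-release [22]. On a landscape $g$, it evaluates every point of $S$ and computes
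$$e(g)=\min_u\max_{x\in S}|g(x)-\langle u,x\rangle|,$$
together with the minimizer $u(g)$ of least Euclidean norm. Put
$$r=\frac2\varepsilon\log\frac1\delta,\qquad\tau=2\sqrt q\,(4r+3)\cdot\frac2\varepsilon\sqrt{2\log\frac2\delta}.$$
If $e(g)+\mathrm{Lap}(2/\varepsilon)\le r$, it outputs $d^{-1/2}\operatorname{sign}(u(g)+N(0,\tau^2I_d))$. Otherwise it outputs a fixed point of $\Lambda$.

For privacy, let $\|g-g'\|_\infty\le1$, so that $|e(g)-e(g')|\le1$. If both residuals are at least $2r$, each test passes with probability at most $\delta/2$. The two output laws are then within $\delta/2$ in total variation.

Otherwise both residuals are at most $2r+1$. By (A.10), $\|u(g)-u(g')\|_2\le2\sqrt q\,(4r+3)$. On this pair the test is $\varepsilon/2$-DP, and the Gaussian mechanism with standard deviation $\tau$ is $(\varepsilon/2,\delta)$-DP. Hence the tuner is $(\varepsilon,\delta)$-DP.

Under the prior, $e(f)=0$ and $u(f)=w$. The test passes with probability at least $3/4$, independently of $w$. Given that it passes, $f(Y)$ is a sum of $d$ independent terms with total variance at most $\sigma^2$ and total mean
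$$\sqrt{\frac{2d}\pi}\,\frac{\sigma^2}{\sqrt{\sigma^2+\tau^2}}=\Omega\left(\frac{\varepsilon^2\sigma^2\sqrt k}{\log^{3/2}(1/\delta)}\right).$$
Given that it fails, the mean is zero. This proves the bound on $V$, and Chebyshev's inequality gives the statement in probability. ∎
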